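# A Tight Stability Theory for the Axioms of Welfare-Centric Machine Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Fair-PAC learning restricts its objectives to power means, because these are the only aggregators that satisfy the axioms of cardinal welfare and malfare. We determine how far this justification extends when the most demanding axiom, *independence of unconcerned agents*, holds only approximately. Suppose that groups unaffected by a choice can reverse it only when at most $\varepsilon$ is at stake, and let $w$ be the smallest group weight. Then every fair malfare function is within $O(\varepsilon\log\frac1w)$ of a power mean, and every fair welfare function is within $O(\varepsilon/w)$ of one.

We construct examples showing that both bounds are optimal up to absolute constants, so welfare is exponentially more sensitive to small groups than malfare. In each example there are two models such that *every* fair power mean prefers the first, while the aggregator prefers the second by the full margin. Fair-PAC guarantees thus extend to nearly axiomatic objectives, but with an error floor that neither more data nor another exponent can remove.

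## 1 Introduction

A model shared by several groups rarely serves them equally well, so fair training needs a rule for trading one group's outcome against another's. Cousins (2021) derives such rules from axioms. An aggregator of utilities (*welfare*) or of risks (*malfare*) that satisfies them must be a weighted power mean. He then defines *fair-PAC (FPAC) learning* by asking one learner to handle every power-mean malfare function. The axiomatic characterization is the reason to regard this one-parameter family as sufficient.

Most of the axioms are easy to accept or to enforce. The exception is *independence of unconcerned agents* (IOUA), which says that a choice between two models never depends on groups that fare the same under both. A planner may endorse this for important choices and still violate it on close calls. The exact characterization says nothing about such a planner, however small the violations are.

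We measure violations as FPAC learning measures error: additively, in the units of the aggregator. The resulting distance to the power means depends on the smallest group weight $w$, and the dependence differs sharply between the two settings. For malfare, a power mean remains an adequate substitute until $w$ is exponentially small in $1/\varepsilon$. For welfare, it can fail as soon as $w$ is of order $\varepsilon$.

### 1.1 Related Work

Exact characterizations of power means go back to Kolmogorov and Nagumo (see Leinster, 2021), to Bohnenblust (1940) for norms, and to Debreu (1959) and Gorman (1968) for preferences. Cousins (2023) weakens the axioms of his earlier paper and shows that small weights make welfare statistically harder to optimize. Kiss and Shulman (2026) remove continuity from the Kolmogorov–Nagumo theorem. In all of these works, the independence or replacement property holds exactly.

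Approximate axioms are familiar in voting theory (Kalai, 2002; Falik and Friedgut, 2012). The work closest to ours is that of Chambers and Echenique (2025). They show that an approximately independent preference over lotteries on $n$ prizes has a representation within $n^2\varepsilon$ of some expected utility. Their slack is measured in mixing probabilities and their utility function is unrestricted, so neither their theorem nor ours implies the other. We must recover a single exponent that works for all populations. Zippin (1966) proves an isomorphic form of Bohnenblust's theorem, under a hypothesis that controls the replacement of arbitrarily many blocks at once, whereas IOUA concerns one subpopulation at a time. We know of no earlier quantitative upper or lower bounds for the axioms considered here.

Our proofs pass through the bisymmetry equation of Aczél (1948). In classical stability theorems (Hyers, 1941; Páles, Volkmann and Luce, 1998), the operations are given and a map between them is perturbed. Here the operation itself is unknown. For malfare we borrow the idea of taking tensor powers from Aubrun and Nechita (2011), but stop at the fourth power. One of our examples builds on the conditional value at risk (Rockafellar and Uryasev, 2000), used for fairness by Williamson and Menon (2019). The other uses a standard pair of lotteries from the theory of downside risk (Menezes, Geiss and Tressler, 1980).

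### 1.2 Contributions

1. Section 2 defines approximate independence and states the upper bounds $O(\varepsilon\log\frac1w)$ and $O(\varepsilon/w)$. The constants do not depend on the exponent, and no convexity or smoothness is assumed.
2. Section 3 gives matching lower bounds. They hold for decisions as well as for values, and three weighted groups suffice.
3. Section 4 deduces the optimal guarantee that FPAC learning provides for nearly axiomatic objectives.

The examples are verified in the main text. The longer proofs of the upper bounds are in the appendix.

## 2 Aggregating Sentiment under Approximate Independence

A *population* consists of sentiment values $S\in[0,\infty)^g$ and positive weights $\mathbf w$ that sum to $1$, for any finite $g$. Its *profile* is the distribution $\nu$ that places mass $\mathbf w_i$ at $S_i$. An *aggregator* is a function of the profile, written $\mathrm M(\nu)$ or $\mathrm M(S;\mathbf w)$. Relabeling groups, or splitting a group into identical subgroups, therefore changes nothing. We omit $\mathbf w$ when the weights are equal.

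We write $w(\nu)$ for the smallest mass of an atom of $\nu$, so $w(\nu)\ge\min_i\mathbf w_i$. The *power mean* is $\mathrm M_p(\nu)\doteq(\mathbb E_\nu S^p)^{1/p}$, extended by limits to $p\in\{-\infty,0,\infty\}$ and to zero sentiments.

### 2.1 Exact and Approximate Axioms

**Definition 2.1 (Fair Malfare and Welfare).** A *fair malfare function* $\Lambda$, or a *fair welfare function* $\mathrm W$, is an aggregator with the following properties for every $\mathbf w$.

1. *Monotonicity and continuity:* it is nondecreasing and continuous in $S$.
2. *Multiplicative linearity:* multiplying $S$ by $a\ge0$ multiplies its value by $a$.
3. *Unit scale:* its value at $S=\mathbf 1$ is $1$.
4. *Transfer principle:* moving $S_i$ and $S_j$ toward each other, without crossing and with $\mathbf w_iS_i+\mathbf w_jS_j$ fixed, does not increase $\Lambda$ and does not decrease $\mathrm W$.

Such an aggregator always lies between the least and greatest sentiment values. We ask only for weak monotonicity, but our examples are strictly monotone on positive sentiments.

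Property 4 is the classical form of the transfer principle. Cousins (2021) words it through distances to the mean. Read literally, that wording would force indifference between $(1,1,4)$ and $(3,3,0)$, and so exclude $\mathrm M_3$. Our upper bounds use the principle only for two equally weighted groups, where the two forms agree.

**Definition 2.2 ($\varepsilon$-Independence).** An aggregator $\mathrm M$ is *$\varepsilon$-independent* if, for all $t\in(0,1)$ and all profiles $\mu,\mu',\rho,\rho'$ on $[0,1]$,
$$
\mathrm M\big(t\mu+(1-t)\rho\big)>\mathrm M\big(t\mu'+(1-t)\rho\big)+\varepsilon
$$
implies
$$
\mathrm M\big(t\mu+(1-t)\rho'\big)\ge\mathrm M\big(t\mu'+(1-t)\rho'\big)-\varepsilon .
$$

Here $\mu$ and $\mu'$ are two options for a subpopulation of weight $t$, and $\rho,\rho'$ describe the unconcerned remainder. The definition forbids a reversal only when both comparisons are decided by more than $\varepsilon$. Every aggregator that is within $\varepsilon/2$ of a power mean on all profiles on $[0,1]$ is $\varepsilon$-independent. We are interested in the converse.

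### 2.2 Stability of the Power-Mean Characterization

**Theorem 2.3 (Stability).** Suppose $\varepsilon>0$.

1. *Malfare.* Suppose $\Lambda$ is an $\varepsilon$-independent fair malfare function, and define $p\in[1,\infty]$ by $\Lambda(0,1)=2^{-1/p}$. Then every profile $\nu$ on $[0,1]$ satisfies
$$|\Lambda(\nu)-\mathrm M_p(\nu)|\le 246\,\varepsilon\log_2\frac{16}{w(\nu)} .$$
2. *Welfare.* Suppose $\mathrm W$ is an $\varepsilon$-independent fair welfare function. Then there is $p\in[-\infty,1]$ such that every profile $\nu$ on $[0,1]$ satisfies
$$|\mathrm W(\nu)-\mathrm M_p(\nu)|\le \frac{C\varepsilon}{w(\nu)} ,$$
where $C$ is an absolute constant.

Both proofs first identify the aggregator on two equally weighted groups. For malfare we then bisect the population repeatedly and pay $O(\varepsilon)$ per level. For welfare near the geometric mean, bisection amplifies errors without bound. We instead raise the worst-off groups by one factor of two at a time, and pay $O(\varepsilon)$ per step.

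## 3 Nearly Independent Aggregators That Overrule Every Power Mean

One might hope to remove the dependence on weights from Theorem 2.3. Failing that, one might hope that some power mean at least makes nearly the right decision on each learning task. The next result rules out both.

**Theorem 3.1 (Matching Lower Bounds).** Suppose $\varepsilon>0$ and $g\ge256$.

1. There are a convex, $\varepsilon$-independent fair malfare function $\Lambda$ and vectors $x,y\in[0,1]^g$ such that $\mathrm M_p(x)<\mathrm M_p(y)$ for all $p\in[1,\infty]$, but
$$\Lambda(x)-\Lambda(y)\ge\tfrac1{27}\min(1,\varepsilon\ln g).$$
2. There are an $\varepsilon$-independent fair welfare function $\mathrm W$ and vectors $x,y\in(0,1]^g$ such that $\mathrm M_p(x)>\mathrm M_p(y)$ for all $p\in[-\infty,1]$, but
$$\mathrm W(y)-\mathrm W(x)\ge\tfrac1{1200}\min(1,\varepsilon g).$$

In each case, the groups can be merged into three blocks, of least weight $1/g$, on which both vectors are constant.

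Each power mean in the stated range therefore errs by at least half of the gap at $x$ or at $y$. Errors never exceed $1$, so Theorem 2.3 is tight up to constants at every minimum weight $w\le1/256$. The following two examples prove Theorem 3.1.

**Example 3.2 (Malfare of the Worst-Off Groups).** Let $k\doteq\lfloor\sqrt g\rfloor$, $\beta\doteq k/g$ and $r\doteq\max(1/\varepsilon,\ln k)$. Let $T$ be the $r$-power mean of the worst-off $\beta$ fraction of the population:
$$
T(S;\mathbf w)^r\doteq\max_{0\le\phi\le1,\ \mathbb E\phi\le\beta}\frac{\mathbb E[\phi S^r]}{\beta}
=\min_{c}\Big(c+\frac{\mathbb E(S^r-c)_+}{\beta}\Big).
$$
The first expression shows that $T$ is convex and has properties 1–3. The second gives the transfer principle, since $(s^r-c)_+$ is convex in $s$.

*Independence.* Fix $t$. Let $A(\mu)$ be the value of $T$ on $t\mu+(1-t)\rho$ after setting the sentiments of the second part to zero. Let $B(\rho)$ be the value after setting those of the first part to zero. Then
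$$
\max(A,B)\le T\big(t\mu+(1-t)\rho\big)\le(A^r+B^r)^{1/r}\le2^{1/r}\max(A,B).
$$
On $[0,1]$, it follows that $T$ exceeds $\max(A,B)$ by at most $1-2^{-1/r}\le0.7\varepsilon$. So, whatever $\rho$ is, the option with smaller $A$ is never worse than the other by more than $0.7\varepsilon$. Thus $T$ is $0.7\varepsilon$-independent.

*The two models.* Put $z\doteq(\ln k)/r=\min(1,\varepsilon\ln k)$, and define the risks as follows.

| Number of groups | $1$ | $k-1$ | $g-k$ |
|---|---|---|---|
| $x$ | $e^{-z/2}$ | $e^{-z/2}$ | $0$ |
| $y$ | $1$ | $e^{-z}$ | $e^{-z}$ |

Clearly $\mathrm M_\infty(x)<\mathrm M_\infty(y)$. For finite $p\ge1$,
$$
\mathrm M_p(x)\le\sqrt{e^{-z}g^{-1/p}}\le\max(e^{-z},g^{-1/p})<\mathrm M_p(y).
$$
However, $T(x)=e^{-z/2}$, while $T(y)^r\le2/k\le k^{-3/4}$ because $k\ge16$. Hence
$$
T(x)-T(y)\ge e^{-z/2}-e^{-3z/4}\ge e^{-3/4}z/4>z/9 .
$$
Also $\ln k\ge\frac13\ln g$. Taking $\Lambda\doteq(1-\kappa)T+\kappa\mathrm M_1$ for small enough $\kappa>0$ gives strict monotonicity, preserves $\varepsilon$-independence, and proves part 1. ∎

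The second example perturbs the geometric mean with a slow oscillation. A group of weight $1/g$ can have log-utility of order $-g$ while welfare remains of constant order. Small distortions therefore have a long interval over which to accumulate.

**Example 3.3 (Oscillating Nash Welfare).** Let
$$
\omega\doteq6\pi/g,\qquad \theta\doteq\min\big(\tfrac14,\tfrac{\varepsilon g}{170}\big),\qquad \varphi(s)\doteq\frac{1-\cos\omega s}{\omega}.
$$
For positive utilities, put $\ell_i\doteq-\ln S_i$ and $L\doteq\mathbb E\,\ell$, and define
$$
\mathrm W(S;\mathbf w)\doteq\exp\big(-L+\theta\,\mathbb E\,\varphi(\ell-L)\big).
$$
Set $\mathrm W=0$ if some utility is zero. Multiplicative linearity and unit scale are immediate. Continuity at the boundary follows from $\mathrm W\le e^{2\theta/\omega}\mathrm M_0$.

*Monotonicity and transfers.* Differentiation gives
$$
\frac1{\mathbf w_i}\frac{\partial\ln\mathrm W}{\partial S_i}
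=e^{\ell_i}\Big[1-\theta\sin\omega(\ell_i-L)+\theta\,\mathbb E\sin\omega(\ell-L)\Big].
$$
The bracket is at least $1/2$, so $\mathrm W$ is strictly monotone on positive utilities. The quantities $L$ and $\mathbb E\sin\omega(\ell-L)$ are common to all groups. With them held fixed, the right side increases in $\ell_i$, because $\theta\omega<1/2$. Worse-off groups thus have greater marginal welfare per unit weight, which gives the transfer principle.

*Independence.* Compare $\mathrm W$ with $V\doteq\exp\mathbb E[-\ell+\theta\varphi(\ell)]$, also set to $0$ if some utility vanishes. As an increasing function of an expectation, $V$ has no strict reversals.

On $(0,1]$ we have $\ell\ge0$. Since $|\varphi'(s)|\le\omega|s|$, the exponents of $\mathrm W$ and $V$ differ by at most $\theta\,\mathbb E[L\omega(\ell+L)]=2\theta\omega L^2$. Since $\varphi(s)\le|s|$ and $\mathbb E|\ell-L|\le2L$, both exponents are at most $-L/2$. Therefore
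$$
|\mathrm W-V|\le2\theta\omega L^2e^{-L/2}\le32e^{-2}\theta\omega<\varepsilon/2,
$$
and $\mathrm W$ is $\varepsilon$-independent.

*The two models.* Put $\lambda\doteq e^{-g/6}$, and define the utilities as follows.

| Number of groups | $1$ | $3$ | $g-4$ |
|---|---|---|---|
| $x$ | $1$ | $\lambda^2$ | $1$ |
| $y$ | $\lambda^3$ | $\lambda$ | $1$ |

We have $\sum_i(y_i^p-x_i^p)=(\lambda^p-1)^3$, whose sign is opposite to that of $p$. Hence $\mathrm M_p(x)\ge\mathrm M_p(y)$ for every $p$.

Both vectors have $L=1$, and a group with utility $\lambda^j$ has $\cos\omega(\ell-L)=(-1)^j\cos\omega$. The exponent $j$ is even throughout $x$, and odd in exactly four groups of $y$. So
$$
\ln\mathrm W(y)-\ln\mathrm W(x)=\frac{8\theta\cos\omega}{g\omega}\ge0.42\,\theta .
$$
Since $\mathrm W(x)\ge1/e$, we obtain $\mathrm W(y)-\mathrm W(x)>\theta/7>\min(1,\varepsilon g)/1200$. Multiplying $y$ by a constant slightly below $1$ makes every power-mean comparison strict, and proves part 2. ∎

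## 4 Fair-PAC Learning with Nearly Axiomatic Objectives

Fix a hypothesis class $\mathcal H$ and a loss with values in $[0,1]$. Let $\mathrm R(h)$ be the vector of group risks of $h$. Given $p\in[1,\infty]$, weights $\mathbf w$, and $\alpha,\delta>0$, an FPAC learner returns a hypothesis that minimizes $\mathrm M_p(\mathrm R(h);\mathbf w)$ to within $\alpha$, with probability at least $1-\delta$. Its sample complexity does not depend on $p$, on $\mathbf w$, or on the group distributions.

The *$\Lambda$-regret* of $h$ is $\Lambda(\mathrm R(h);\mathbf w)-\inf_{h'\in\mathcal H}\Lambda(\mathrm R(h');\mathbf w)$.

**Corollary 4.1 (The Error Floor of FPAC Learning).** Suppose $\varepsilon>0$.

1. Suppose $\Lambda$ is an $\varepsilon$-independent fair malfare function. Any FPAC learner, run with the exponent determined by the single value $\Lambda(0,1)$, has $\Lambda$-regret at most
$$\alpha+492\,\varepsilon\log_2\frac{16}{\min_i\mathbf w_i}$$
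with probability at least $1-\delta$.
2. For each $g\ge256$, there are such a $\Lambda$, a task with two hypotheses and three groups of least weight $1/g$, and $\alpha_0>0$, with the following property. For every $p\in[1,\infty]$, every hypothesis that is $\alpha_0$-optimal for $\mathrm M_p$ has $\Lambda$-regret at least $\frac1{27}\min(1,\varepsilon\ln g)$.

*Proof.* For part 1, apply Theorem 2.3 to the returned hypothesis and to each competitor.

For part 2, take the three blocks of Example 3.2 as groups, each concentrated on its own input. Let the two hypotheses output $x$ and $y$, and let the loss equal the output. The function $p\mapsto\mathrm M_p(y)-\mathrm M_p(x)$ is positive and continuous on the compact interval $[1,\infty]$. Any $\alpha_0$ below its minimum forces the choice of $x$. ∎

The same argument shows that the floor for welfare maximization has order $\min(1,\varepsilon/\min_i\mathbf w_i)$.

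The malfare floor is not a statistical obstacle. The function $\Lambda$ of Example 3.2 is a monotone norm with $\Lambda(\mathbf 1)=1$, so it is $1$-Lipschitz in the maximum norm. Under uniform convergence, minimizing its empirical value achieves arbitrary accuracy. The loss comes entirely from replacing it with a power mean.

## 5 Conclusion

### 5.1 Two Degrees of Robustness

For groups of weight at least $w\le1/256$, the worst-case distance from an $\varepsilon$-independent fair aggregator to the fair power means is
$$
\Theta\big(\min(1,\varepsilon\log\tfrac1w)\big)\ \text{ for malfare},\qquad
\Theta\big(\min(1,\varepsilon/w)\big)\ \text{ for welfare}.
$$
Malfare was already known to be the easier of the two to estimate. Its axiomatic justification is also exponentially less sensitive to small groups. In neither case is that justification uniform over weights: for every $\varepsilon>0$, three groups suffice to make all fair power means choose wrongly by a constant margin.

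### 5.2 Open Questions

We have not optimized the constants. Our upper bounds use an aggregator defined for all weights, and they let the unconcerned groups have arbitrary profiles. We do not know the optimal rates when the axioms are imposed on one fixed population only, or when the unconcerned groups must share one sentiment value. Our lower bounds apply to both variants.

## A Deferred Proofs

This appendix proves Theorem 2.3. We identify a number with its point mass, and write
$$\langle\mu,\rho\rangle\doteq\tfrac12(\mu+\rho),\qquad F(a,b)\doteq\mathrm M\langle a,b\rangle,$$
where $\mathrm M$ is the $\varepsilon$-independent fair aggregator under study. The notation $X=Y\pm Z$ means $|X-Y|\le Z$.

The letter $C$ denotes absolute constants, and $C_c$ denotes constants that depend only on $c$. Their values may change between occurrences, and none depends on $p$. By continuity, it suffices to prove the theorem for profiles on $(0,1]$.

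### A.1 Substitution and Bisection

**Lemma A.1 (Substitution).** Suppose $\mu,\rho$ are profiles on $[0,1]$, with $a=\mathrm M(\mu)$ and $b=\mathrm M(\rho)$. Let $a^+\doteq\min(1,a+2\varepsilon)$ and $a^-\doteq\max(0,a-2\varepsilon)$, and likewise for $b$. Then
$$\mathrm M\langle a^-,\rho\rangle-\varepsilon\le\mathrm M\langle\mu,\rho\rangle\le\mathrm M\langle a^+,\rho\rangle+\varepsilon,\tag{1}$$
$$F(a^-,b^-)-2\varepsilon\le\mathrm M\langle\mu,\rho\rangle\le F(a^+,b^+)+2\varepsilon.\tag{2}$$

*Proof.* For any two profiles on $[0,1]$,
$$
\mathrm M(\mu_1)-\mathrm M(\mu_2)=\big[\mathrm M\langle\mu_1,\mu_1\rangle-\mathrm M\langle\mu_2,\mu_1\rangle\big]+\big[\mathrm M\langle\mu_1,\mu_2\rangle-\mathrm M\langle\mu_2,\mu_2\rangle\big].
$$
If the left side exceeds $2\varepsilon$, one bracket exceeds $\varepsilon$. Then $\varepsilon$-independence gives $\mathrm M\langle\mu_1,\rho\rangle\ge\mathrm M\langle\mu_2,\rho\rangle-\varepsilon$.

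Apply this to $\mu$ and a point mass just above $a^+$ or just below $a^-$, and pass to the limit. If $a^+=1$ or $a^-=0$, use monotonicity instead. This proves (1), and two applications give (2). ∎

**Lemma A.2 (Bisection).** Suppose $\mathrm M\langle\mu,\rho\rangle=\mathrm M_p(\mathrm M(\mu),\mathrm M(\rho))\pm\gamma$ for all profiles on $[0,1]$. Let $\nu$ be a profile on $(0,1]$, with $w=w(\nu)$. Then $|\mathrm M(\nu)-\mathrm M_p(\nu)|$ is at most $\gamma\log_2(16/w)$ if $p\ge1$, and at most $10\gamma/w$ if $p\le-1$.

*Proof.* Cut $\nu$ into $2^j$ consecutive quantile windows of equal mass, each normalized to a profile. Call a window *pure* if it is a point mass, and *mixed* otherwise. Let $y$ list the values of $\mathrm M$ on the windows, and put $A_j\doteq\mathrm M_p(y)$. Then $A_0=\mathrm M(\nu)$. The number of mixed windows stays bounded, so $A_j\to\mathrm M_p(\nu)$.

Let $z_k$ be the $p$-mean of the values of $\mathrm M$ on the two halves of window $k$. Then $A_{j+1}=\mathrm M_p(z)$ and $|y_k-z_k|\le\gamma$, with $y_k=z_k$ on pure windows. We bound the partial derivatives
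$$\partial_k\mathrm M_p(v)=2^{-j}\big(v_k/\mathrm M_p(v)\big)^{p-1}$$
on the segment from $y$ to $z$. The resulting bounds on $|\mathrm M_p(y)-\mathrm M_p(z)|$ extend to infinite $p$ by limits.

For $p\ge1$, the partials sum to at most $1$. For $p\le-1$, they sum to at most $\mathrm M_p(v)/\min_kv_k\le1/\tau$, where $\tau\ge2^{-j}$ is the fraction of coordinates attaining the minimum. The levels with $2^jw<4$ therefore contribute at most $\gamma(\log_2\frac1w+3)$ in the first case and $8\gamma/w$ in the second.

If $2^jw\ge4$, every atom fills at least $2^jw/2$ pure windows, so $\tau\ge w/2$. Each mixed window meets exactly two adjacent atoms, and its coordinate lies between them. Assign it to the upper atom if $p\ge1$ and to the lower atom if $p\le-1$. Its partial is at most that of each pure window of the assigned atom, and no atom is assigned twice.

Mixed windows thus carry at most a $2/(2^jw)$ fraction of the sum of the partials. These fractions sum to at most $1$ over the remaining levels, which therefore contribute at most $\gamma$ and $2\gamma/w$, respectively. ∎

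### A.2 Malfare

*Proof of Theorem 2.3, part 1.* The transfer principle gives $F(a,b)\ge(a+b)/2$, so $p$ is well defined. It also gives, for $t\ge0$ and $a+b>0$,
$$
F(a+t,b+t)\le\Big(1+\frac{2t}{a+b}\Big)F(a,b)\le F(a,b)+2t,
$$
because the rescaled pair has the same sum as $(a+t,b+t)$ and is more spread out. The outer inequality is trivial when $a=b=0$. Hence (2) yields
$$\Lambda\langle\mu,\rho\rangle=F(\Lambda(\mu),\Lambda(\rho))\pm6\varepsilon.\tag{3}$$

Apply (3) to two pairings of $a,b,c,d$, scaled so that the largest is $1$. The numbers $F(F(a,b),F(c,d))$ and $F(F(a,c),F(b,d))$ differ by at most $12\varepsilon$, and both are at least $1/4$. Their logarithms thus differ by at most $\eta\doteq48\varepsilon$.

If $p=\infty$, then $F(0,1)=1$, and monotonicity gives $F=\max$. Otherwise define
$$a\oplus b\doteq2F(a^{1/p},b^{1/p})^p.$$
This operation is commutative, monotone and homogeneous, with $a\oplus0=a$ and $a\oplus a=2a$. In particular,
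$$\Delta\doteq\sup_{a,b>0}\Big|\ln\frac{a\oplus b}{a+b}\Big|\le\ln2.$$

Write $X\approx_nY$ if $|\ln(X/Y)|\le np\eta$. We have shown that $(a\oplus b)\oplus(c\oplus d)\approx_1(a\oplus c)\oplus(b\oplus d)$. Setting $c=0$ gives associativity with the same error. Homogeneity gives a squaring rule:
$$
(a\oplus b)^2=(a^2\oplus ab)\oplus(b^2\oplus ab)\approx_1(a^2\oplus b^2)\oplus2ab .
$$
Consequently,
$$
\begin{aligned}
(a\oplus b)^4&\approx_2\big((a^2\oplus b^2)\oplus2ab\big)^2\\
&\approx_1\big((a^2\oplus b^2)^2\oplus4a^2b^2\big)\oplus(4a^3b\oplus4ab^3)\\
&\approx_1(a^2\oplus b^2)^2\oplus\big(4a^2b^2\oplus(4a^3b\oplus4ab^3)\big)\\
&\approx_1\big((a^4\oplus b^4)\oplus2a^2b^2\big)\oplus\big(4a^2b^2\oplus(4a^3b\oplus4ab^3)\big).
\end{aligned}
$$
The last expression has depth three, and its terms sum to $(a+b)^4$. Replacing $\oplus$ by $+$, one level at a time, changes its logarithm by at most $3\Delta$. So $4\Delta\le5p\eta+3\Delta$, that is, $\Delta\le5p\eta$.

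Thus $|\ln F-\ln\mathrm M_p|\le240\varepsilon$, and hence $|F-\mathrm M_p|\le240\varepsilon$ on $[0,1]^2$. By (3), Lemma A.2 applies with $\gamma=246\varepsilon$. ∎

### A.3 Welfare of Two Groups

From here on $\mathrm M=\mathrm W$. Each bound of the form $C\varepsilon$ or $C_c\varepsilon$ below is trivial unless $\varepsilon$ is smaller than a suitable constant (depending on $c$ in the latter case), so we assume that it is. If $\mathrm W(\mu),\mathrm W(\rho)\ge c$, then (2), monotonicity and homogeneity give
$$\mathrm W\langle\mu,\rho\rangle=(1\pm4\varepsilon/c)\,F(\mathrm W(\mu),\mathrm W(\rho)).\tag{4}$$

**Lemma A.3 (Identifying the Exponent).** There is $p\in[-\infty,1]$ with the following properties.

1. If $p\ge-1$, then $F=\mathrm M_p\pm C_c\varepsilon$ on $[c,1]^2$, for every $c\in(0,1)$.
2. If $p\le-\frac14$, then $F=\mathrm M_p\pm C\varepsilon$ on $[0,1]^2$.

*Proof.* Let $f(s,t)\doteq-\ln F(e^{-s},e^{-t})$. By symmetry and homogeneity,
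$$f(s,t)=\tfrac{s+t}2+\psi(s-t),$$
where $\psi$ is even and continuous, with $|\psi(h)|\le|h|/2$. Let $f_q$ and $\psi_q(h)=q^{-1}\ln\cosh(qh/2)$ be the corresponding functions for $\mathrm M_{-q}$.

Put $\eta(T)\doteq16\varepsilon e^T$. If four numbers lie in an interval of length $T$ and $\eta(T)\le2$, then (4) gives
$$f\big(f(s_1,s_2),f(s_3,s_4)\big)=f\big(f(s_1,s_3),f(s_2,s_4)\big)\pm\eta(T).\tag{5}$$

**Step 1: choosing the exponent.** The transfer principle shows that
$$\psi(h)-\psi_{-1}(h)=-\ln F\big(1+\tanh\tfrac h2,\,1-\tanh\tfrac h2\big)$$
is nonnegative and nondecreasing for $h\ge0$.

Let $H$ be the largest $h\in[0,\frac1{50}]$ with $\psi(h)\le0.12h$. If $H=0$, put $q=\infty$. Otherwise choose $q\in[-1,1/H]$ with $\psi_q(H)=\psi(H)$, which is possible because $\ln\cosh\frac12>0.12$. Set $p\doteq-q$.

If $0<H<\frac1{50}$, then $0.12H=\psi_q(H)\le qH^2/8$, so $qH\ge0.96$. It follows that $H=\frac1{50}$ when $q\le1$, and that $qH\ge\frac1{200}$ when $\frac14\le q<\infty$.

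**Step 2: bounded ranges.** Suppose $H>0$, and let $\xi\doteq\psi-\psi_q$. For $x\ge y\ge0$, apply (5) to the four numbers $\pm\frac x2\pm\frac y2$. This gives
$$\psi(x)+\psi(y)=f\big(\psi(x+y),\psi(x-y)\big)\pm\eta(x+y).$$
The same identity holds exactly for $\psi_q$ and $f_q$. Subtracting it and using the mean value theorem yields
$$
\xi(x)+\xi(y)=\vartheta\,\xi(x+y)+(1-\vartheta)\,\xi(x-y)+\xi\big(\psi(x+y)-\psi(x-y)\big)\pm\eta(x+y).\tag{6}
$$
Here $\vartheta=1/(1+e^{-qd})$, for some $d$ between $\psi(x+y)-\psi(x-y)$ and $\psi_q(x+y)-\psi_q(x-y)$.

On $[0,H]$ we have $|\psi_{-1}|\le H^2/8\le H/400$. By Step 1, both $\psi$ and $\psi_q$ therefore map $[0,H]$ into $[-0.0025H,\,0.1225H]$, an interval of length $H/8$. So if $x+y\le H$, the last argument of $\xi$ in (6) has magnitude at most $H/8$. Also $|qd|\le\frac18$, so both $\vartheta$ and $1-\vartheta$ are at most $\frac{17}{32}$.

Let $E_j$ be the maximum of $|\xi|$ on $[0,2^{-j}H]$. Taking $x=y$ in (6), and using $|\psi(2x)|\le\min(x,H/8)$, gives
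$$E_{j+1}\le\tfrac{17}{32}E_j+C\varepsilon,\qquad 2E_1\le\tfrac{17}{32}E_0+E_3+C\varepsilon.$$
Hence $E_1\le0.31E_0+C\varepsilon$ and $E_3\le0.088E_0+C\varepsilon$. Taking $x+y=H$ instead, and using $\xi(H)=0$, gives
$$E_0\le E_1+\tfrac{17}{32}E_0+E_3+C\varepsilon\le0.93E_0+C\varepsilon.$$
Thus $E_0\le C\varepsilon$.

For larger arguments, (6) with $x=y$ gives
$$|\xi(2x)|\le(1+e^{|q|x})\Big(3\max_{[0,x]}|\xi|+\eta(2x)\Big).$$
Since $|q|H\le1$, repeated doubling shows that, for every $K$,
$$|\xi|\le C_K\varepsilon\quad\text{on }[0,KH].\tag{7}$$
This proves part 1.

**Step 3: unbounded ranges.** Suppose $q\ge\frac14$. Define
$$\chi(h)\doteq h-f(0,h)=\ln F(1,e^h),\qquad \chi_q(h)\doteq\frac1q\ln\frac2{1+e^{-qh}}\le\frac{\ln2}q .$$
The function $\chi$ is continuous and nondecreasing, with $0\le\chi(h)\le h$. Fix $T\ge0$ and write $\eta=\eta(T)$. We claim that, for an absolute constant $c_1>0$,
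$$\eta\le c_1\quad\Longrightarrow\quad\chi(T)=\chi_q(T)\pm C\eta.\tag{8}$$
Since $F(e^{-T},1)=e^{-T}e^{\chi(T)}$, the claim gives $F(a,1)=\mathrm M_p(a,1)\pm C\varepsilon$ for $a\ge16\varepsilon/c_1$. For smaller $a$, both quantities are at most $C\varepsilon$, by monotonicity. So (8) and homogeneity imply part 2.

For $h\le T$, put $s\doteq\chi(h)$ and $m\doteq f(0,h)=h-s$. Applying (5) to $0,h,m,m$ gives
$$m=f\big(f(0,m),f(m,h)\big)\pm\eta.\tag{9}$$
Equivalently, $s=\chi(s)+\chi\big(s-\chi(s)+\chi(m)\big)\pm\eta$. As $\chi(m)\le s$, we conclude that every $s\in[0,\chi(T)]$ satisfies
$$s\le\chi(s)+\chi\big(2s-\chi(s)\big)+\eta.\tag{10}$$
We now distinguish two cases, using a small absolute constant $c_2$. We choose $c_2$ first and $c_1$ afterward.

*Case $q\eta\ge c_2$, including $q=\infty$.* Here $H\le\eta/c_2$. Put $s_0\doteq(300+1/c_2)\eta$, so that $H<s_0$ and, for small $c_1$, $2s_0\le\frac1{50}$. By the definition of $H$, we have $\chi(t)<0.38t$ on $(H,\frac1{50}]$. At $s_0$, the right side of (10) is therefore at most
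$$0.76s_0+0.62\chi(s_0)+\eta\le0.9956s_0+\eta<s_0 .$$
Hence $\chi(T)<s_0$. Also $\chi_q(T)\le\eta/c_2$, and (8) follows.

*Case $q\eta<c_2$.* Since $4/q\le800H$, (7) gives $\chi=\chi_q\pm C\eta$ on $[0,4/q]$. At $s=2/q$, the right side of (10) is at most $(2\ln2+Cc_2)/q<2/q$. Hence $\chi<2/q$ on $[0,T]$.

In (9), the arguments of $f(m,h)$ thus differ by at most $4/q$, and so do those of the outer $f$. Replace these two occurrences by $f_q$, at cost $C\eta$, and exponentiate:
$$
(1\pm Cq\eta)\,e^{qm}=\tfrac12e^{qf(0,m)}+\tfrac14e^{qm}+\tfrac14e^{qh}.
$$
Let $\sigma\doteq e^{-q\chi}-e^{-q\chi_q}$, so that $e^{qf(0,t)}=\frac12(1+e^{qt})+e^{qt}\sigma(t)$. Using this at $t=m$ and $t=h$, the last display becomes
$$\sigma(h)=e^{-qs}\sigma(m)\pm Cq\eta.$$
For $h\le1/q$, we already know that $|\sigma(h)|\le Cq\eta$. For $h\ge1/q$, we have
$$qs\ge q\chi(1/q)\ge\ln\frac2{1+1/e}-Cc_2\ge\frac13.$$
Maximizing over $h\in[0,T]$ therefore gives $\max|\sigma|\le Cq\eta$. Since $q\chi$ and $q\chi_q$ lie in $[0,2]$, this proves (8). ∎

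### A.4 Welfare of Arbitrary Populations

Fix $p$ as in Lemma A.3, and let $\operatorname{err}(\nu)\doteq|\mathrm W(\nu)-\mathrm M_p(\nu)|$. Write $\nu\wedge a$ and $\nu\vee a$ for the profiles of $\min(S,a)$ and $\max(S,a)$.

**Lemma A.4 (Populations of High Welfare).** Suppose $p\in[-1,1]$ and $c\in(0,1)$. If $\nu$ is a profile on $(0,1]$ with $\max(\mathrm W(\nu),\mathrm M_p(\nu))\ge c$, then $\operatorname{err}(\nu)\le C_c\varepsilon/w(\nu)$.

*Proof.* It suffices to treat the case in which both values are at least $c/2$. In the other case, choose $a$ so that the smaller of the two values at $\nu\vee a$ equals $c/2$. Then $\operatorname{err}(\nu\vee a)\ge c/2$ and $w(\nu\vee a)\ge w(\nu)$. The treated case gives $c/2\le C_c\varepsilon/w(\nu)$, and the claim follows from $\operatorname{err}(\nu)\le1$.

Let $u(x)\doteq(x^p-1)/p$, or $\ln x$ if $p=0$. Define the residual
$$Q(\mu)\doteq u(\mathrm W(\mu))-\mathbb E_\mu u .$$
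Since $u'\ge1$ on $(0,1]$, we have $\operatorname{err}\le|Q|$. The residual vanishes on point masses, and halving all utilities multiplies it by $2^{-p}$. By (4) and part 1 of Lemma A.3,
$$Q\langle\mu,\rho\rangle=\tfrac12\big(Q(\mu)+Q(\rho)\big)\pm C_c\varepsilon\quad\text{whenever }\mathrm W(\mu),\mathrm W(\rho)\ge c/4.\tag{11}$$

First consider profiles on $[\frac12,1]$. Let $D$ be the supremum of $|Q(\mu)|/(n-1)$ over those with $n\ge2$ atoms; it is finite. Splitting at the median produces two halves whose atom counts sum to at most $n+1$. So (11) gives $D\le D/2+C_c\varepsilon$. Every profile on $[\frac12,1]$ with $n$ atoms therefore has $|Q|\le C_c(n-1)\varepsilon$.

Now let $\nu_j$ be the profile of $\min(2^jS,1)$, and let $J$ be the first index at which $\nu_j$ is the point mass at $1$. Let $n_j$ count the atoms of $\nu$ in $[2^{-j-1},2^{-j})$. Then
$$\langle\nu_j,\tfrac12\rangle=\langle\nu_j\wedge\tfrac12,\ \nu_j\vee\tfrac12\rangle .$$
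Here $\nu_j\wedge\frac12$ is $\nu_{j+1}$ with all utilities halved, and $\nu_j\vee\frac12$ has at most $n_j+2$ atoms. All four profiles have welfare at least $c/4$. Applying (11) to both sides gives
$$Q(\nu_j)=2^{-p}Q(\nu_{j+1})\pm C_c(1+n_j)\varepsilon,$$
and hence
$$|Q(\nu)|\le C_c\,\varepsilon\sum_{j<J}2^{-pj}(1+n_j).$$

It remains to bound the sum, for $J\ge1$. Since $2^{-pj}\le2\big(u(2^{-j})-u(2^{-j-1})\big)$, we have $\sum_{j\le J-2}2^{-pj}\le2|u(a_0)|$, where $a_0$ is the lowest atom. Also $n_{J-1}\ge1$, and each atom $a$ counted by $n_j$ satisfies $2^{-pj}\le2a^p\le2(1+|u(a)|)$. The sum is therefore at most
$$
6\sum_{\text{atoms }a}\big(1+|u(a)|\big)\le\frac{6\big(1+|u(\mathrm M_p(\nu))|\big)}{w(\nu)}\le\frac{C_c}{w(\nu)},
$$
where the first inequality uses $u\le0$. ∎

*Proof of Theorem 2.3, part 2.* If $p\le-1$, the two-group mean $\mathrm M_p$ is $2$-Lipschitz in the maximum norm. By (2) and part 2 of Lemma A.3, Lemma A.2 applies with $\gamma=C\varepsilon$, and we are done.

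Suppose now that $p\in[-1,1]$. We reduce to Lemma A.4 by adding a well-off group. Let $\nu'\doteq\langle\nu,1\rangle$, so that $w(\nu')\ge w(\nu)/2$. Define
$$I(z)\doteq(2z^p-1)_+^{1/p},$$
with $I(z)=z^2$ if $p=0$, and $I(0)=0$. Then $I(\mathrm M_p(\nu'))=\mathrm M_p(\nu)$. The function $I$ is nondecreasing and $2$-Lipschitz on $[0,1]$, since $I'(z)=2(I(z)/z)^{1-p}$ wherever $I>0$. For $p=-q<0$, this reads
$$I'(z)=2(2-z^q)^{-1-1/q}.\tag{12}$$

Put
$$\operatorname{err}^*(\mu)\doteq|I(\mathrm W(\mu))-I(\mathrm M_p(\mu))|,\qquad B\doteq\sup_{0<a\le1}\operatorname{err}^*\langle a,1\rangle .$$
Then $I(F(a,1))=a\pm B$ for all $a\in[0,1]$. Applying $I$ to (1), with $\rho=1$, gives
$$I(\mathrm W(\nu'))=\mathrm W(\nu)\pm(4\varepsilon+B),\qquad\text{so}\qquad\operatorname{err}(\nu)\le4\varepsilon+B+\operatorname{err}^*(\nu').\tag{13}$$

*Case $p\ge-\frac14$.* There is an absolute $c_0>0$ such that $I$ is $\frac15$-Lipschitz on $[0,c_0]$. Indeed, for $p\ge0$ we have $I(z)\le z^2$, and $z^p\ge\frac12$ wherever $I>0$, so $I'(z)\le4z$. For $p<0$, the ratio $I(z)/z$ is largest at $p=-\frac14$. So $I'(z)\le2I(z)/z\le2(2-z^{1/4})^{-4}$, which tends to $\frac18$ as $z\to0$.

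Use this Lipschitz bound when both $\mathrm W(\mu)$ and $\mathrm M_p(\mu)$ are at most $c_0$, and Lemma A.4 otherwise. For every $\mu$, we get
$$\operatorname{err}^*(\mu)\le C\varepsilon/w(\mu)+\tfrac15\operatorname{err}(\mu).$$
Let $D\doteq\sup_\nu w(\nu)\operatorname{err}(\nu)\le1$. Both $B$ and $w(\nu)\operatorname{err}^*(\nu')$ are at most $C\varepsilon+\frac25D$. By (13), $D\le C\varepsilon+\frac45D$, and so $D\le C\varepsilon$.

*Case $-1\le p\le-\frac14$.* Part 2 of Lemma A.3 gives $B\le C\varepsilon$. Let $\nu^{(0)}\doteq\nu$ and $\nu^{(j+1)}\doteq(\nu^{(j)})'$. Let $z_j$ be the larger of $\mathrm W(\nu^{(j)})$ and $\mathrm M_p(\nu^{(j)})$. We may assume that $z_0$ exceeds a large constant multiple of $\varepsilon$, since $\operatorname{err}(\nu)\le z_0$.

Let $J$ be the first index with $z_J>\frac12$. It exists because $\mathrm M_p(\nu^{(j)})\to1$. By (13), $I(z_{j+1})\ge z_j-C\varepsilon$. Moreover, $I(z)\le z/(2-z)\le\frac23z$ for $z\le\frac12$. Hence $z_{j+1}\ge\frac54z_j$ whenever $j+1<J$, and so $\sum_{j\le J}z_j^{1/4}\le C$.

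By (12),
$$I'(z)=2^{-1/q}(1-z^q/2)^{-1-1/q}\le\tfrac12\exp(5z^{1/4}).$$
Thus (13) gives
$$\operatorname{err}(\nu^{(j)})\le C\varepsilon+\tfrac12\exp\big(5z_{j+1}^{1/4}\big)\operatorname{err}(\nu^{(j+1)}).$$
The exponential factors for $j<J$ have bounded product. Iterating, and applying Lemma A.4 with $w(\nu^{(J)})\ge2^{-J}w(\nu)$, we conclude that
$$\operatorname{err}(\nu)\le C\varepsilon+C\,2^{-J}\operatorname{err}(\nu^{(J)})\le\frac{C\varepsilon}{w(\nu)} .\qquad∎$$
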